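# UNIFORM LAWS OF LARGE NUMBERS WHEN EACH LINEAR COMBINATION IS A MARTINGALE IN ITS OWN FILTRATION

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Consider random functions on a countable set such that every finite linear combination of the coordinates is a martingale difference sequence in its own filtration. We construct an ordinary martingale that has the law of the partial sum at each fixed time and whose increments have comparable moments. For summands in a bounded, closed, convex, symmetric set, the worst $L_1$ error in the uniform law of large numbers lies between the sequential Rademacher complexity and twice that quantity. If only individual coordinates are assumed to be martingale differences, the uniform law over those coordinates is instead equivalent to a local form of total boundedness. In that case we also find the worst-case rate for bounded Lipschitz summands.

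*AMS subject classifications.* Primary 60F25, 60G42; secondary 60B12, 60E15.

*Key words and phrases.* Uniform convergence, index-dependent filtrations, symmetrization, convex order.

## 1. Introduction

There are two main ways to prove that averages of random variables $Y_k(s)$ converge uniformly in an index $s$. One covers the index set by finitely many small balls and uses equicontinuity; see Hoadley (1971) and Andrews (1992). The other uses symmetrization or the geometry of the norm, and needs no total boundedness.

For martingale differences the second approach has led to necessary and sufficient conditions. Pisier (1975) related martingale inequalities in a Banach space to uniform smoothness. Rakhlin, Sridharan and Tewari (2015) showed that the worst error over a bounded class of functions is governed by its sequential Rademacher complexity. They also showed that this tends to zero exactly when the sequential fat-shattering dimension is finite at every scale. These results use one filtration for all indices.

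Datta and Hannan (1997) posed the problem with a separate filtration for each $s$. This is the appropriate setting when each series is known only to be unpredictable from its own past. The usual symmetrization argument is then unavailable, since the random function $Y_k$ need not have conditional mean zero given the earlier ones. Their theorem also needs an additional assumption in this setting: its proof requires the local oscillations around $s$ to be adapted to the filtration at $s$. That is automatic for a common filtration, as in both of their applications, but Example 3.1 shows that it cannot be omitted.

We show that the symmetrization theory is recovered if the own-past condition holds for linear combinations of the coordinates. This is much weaker than the martingale property. For example, take orthogonal $d\times d$ matrices $J_1,\dots,J_n$ with $J_jJ_k^{\top}$ skew-symmetric for $j\ne k$. Such Hurwitz–Radon families exist for suitable $d$. Let $V$ be uniform on the unit sphere and put $Y_k=J_kV$. For a unit vector $\xi$, the vectors $J_k^{\top}\xi$ are orthonormal. Hence $(\xi\cdot Y_k)$ has the law of $n$ coordinates of $V$ and is a martingale difference sequence. Yet $Y_1$ determines every $Y_k$. Hardin (1985) gave a related example, a process that is not a Brownian motion although all its projections are.

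Our results, for a countable index set, are as follows.

1. Suppose every finite linear combination is a martingale difference sequence in its own filtration. Then each partial sum has *exactly* the law of an ordinary martingale at the same time, and the increments are comparable (Theorem 2.1).
2. Under the same hypothesis, sequential symmetrization holds with its usual constant 2 (Theorem 2.2). This gives a necessary and sufficient condition on a bounded convex symmetric range for the weighted uniform $L_1$ law (Theorem 2.3).
3. If only individual coordinates are martingale differences, the corresponding condition is a local form of total boundedness (Theorem 3.1). For bounded Lipschitz summands, a single discretization gives the worst-case rate up to constants (Theorem 3.2). No fixed bound on the number of terms in a combination restores the symmetrization theory (Proposition 3.1).

The idea is that the predictable part of $Y_k$, given the preceding sum, is a divergence-free vector field. Its flow preserves the law of that sum. Running the flow backwards for an exponential time therefore cancels the predictable part without changing any distribution of a partial sum.

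The tools are the Cramér–Wold device, the superposition principle (Smirnov, 1994; Ambrosio and Trevisan, 2014), and backward induction in the manner of Burkholder (1984). Martingales with prescribed marginals go back to Strassen (1965), who assumes the convex ordering that has to be proved here. To our knowledge, Theorems 2.1–2.3 are new without a common filtration. Section 4 applies them to Banach spaces, forecast errors and random matrices.

## 2. The Setting, Definitions and the Main Results

Let $S$ be countable. Give $\mathbb R^S$ the product topology, and put $\|x\|=\sup_s|x(s)|\in[0,\infty]$. For finitely supported $\xi\in\mathbb R^S$, write $\xi\cdot x=\sum_s\xi(s)x(s)$. Let $d(x,K)=\inf_{y\in K}\|x-y\|$. If $K$ is closed and norm bounded, it is compact, and $d(\cdot,K)$ is measurable.

Call integrable real random variables $U_1,U_2,\dots$ *fair* if $E(U_k\mid U_1,\dots,U_{k-1})=0$ for all $k\ge1$. Equivalently, they are martingale differences for some filtration. Call random elements $Y_1,Y_2,\dots$ of $\mathbb R^S$ *directionally fair* if $(\xi\cdot Y_k)$ is fair for every finitely supported $\xi$. Throughout,
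$$Z_0=0,\qquad Z_k=Y_1+\dots+Y_k .$$
The condition concerns the summands after any centering has been done.

REMARK 2.1. If each $Y_k(s)$ is bounded, it is enough to check convex combinations. Indeed, restrict to finitely many coordinates and fix real $t_1,\dots,t_{k-1}$. The function
$$\xi\mapsto E\Big[(\xi\cdot Y_k)\exp\Big(i\sum_{j<k}t_j\,\xi\cdot Y_j\Big)\Big]$$
is real analytic. It vanishes on the positive orthant, and hence everywhere. Uniqueness of Fourier transforms in $(t_j)$ now gives fairness for every $\xi$. Any nonempty open set of directions would do in place of the orthant.

**LEMMA 2.1.** *Let $X,Y$ be random vectors in $\mathbb R^d$, with $Y$ integrable and $E(\xi\cdot Y\mid\xi\cdot X)=0$ for all $\xi$. Then, for every $C^1$ function $\phi$ with bounded gradient,*
$$E[\nabla\phi(X)\cdot Y]=0.\qquad\dots(2.1)$$

PROOF. If $\phi$ is smooth with compact support, write $\phi(x)=\int g(\xi)e^{i\xi\cdot x}d\xi$ with $g$ rapidly decreasing. By Fubini's theorem,
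$$E[\nabla\phi(X)\cdot Y]=i\int g(\xi)\,E[(\xi\cdot Y)e^{i\xi\cdot X}]\,d\xi=0 .$$
A general $\phi$ grows at most linearly. Multiply it by smooth cutoffs $\chi(x/L)$ and mollify. As $L\to\infty$, the resulting gradients stay uniformly bounded and converge pointwise to $\nabla\phi$. Dominated convergence gives (2.1). □

For a directionally fair sequence, the lemma applies to any finite set of coordinates of $(Z_{k-1},Y_k)$.

**THEOREM 2.1.** *Let $(Y_k)$ be directionally fair. On some probability space there is an $\mathbb R^S$-valued process $(M_k)$ with $M_0=0$, all of whose coordinates are martingales for one filtration, such that*
$$M_k\ \text{has the same law as}\ Z_k\quad\text{for each }k,\qquad\dots(2.2)$$
*and, for $1\le p<\infty$,*
$$\big(E\|M_k-M_{k-1}\|^p\big)^{1/p}\le(p+1)\big(E\|Y_k\|^p\big)^{1/p}.\qquad\dots(2.3)$$
*If $Y_k$ takes values in a closed convex symmetric set $K$, then $M_k-M_{k-1}\in(1+R_k)K$ almost surely, where the $R_k$ are independent standard exponential variables.*

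PROOF. We use the stationary case of the superposition principle in $\mathbb R^\infty$ (Ambrosio and Trevisan, 2014, Theorem 7.1):

> Let $\mu$ be a probability measure on $\mathbb R^S$, and let $c:\mathbb R^S\to\mathbb R^S$ be Borel with $\mu$-integrable coordinates. Suppose $\int\nabla\phi\cdot c\,d\mu=0$ for every bounded $C^1$ function $\phi$ of finitely many coordinates with bounded gradient. Then there is a continuous process $(\gamma_t)_{0\le t\le1}$ such that each $\gamma_t$ has law $\mu$ and, almost surely, $\gamma_t=\gamma_0+\int_0^tc(\gamma_r)\,dr$ coordinatewise for all $t$.

By disintegrating with respect to $\gamma_0$ and concatenating, we may take the time interval to be $[0,\infty)$.

Suppose $M_0,\dots,M_{k-1}$ have been constructed. Let $\mu$ be the law of $Z_{k-1}$. Let $\kappa(x,\cdot)$ be a conditional law of $Y_k$ given $Z_{k-1}=x$, and let $b(x)$ be its coordinatewise mean. By Lemma 2.1, the principle applies to $c=-b$. Denote the resulting law on paths by $\Lambda$.

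Given the construction so far, draw a path $\gamma$ from $\Lambda$ conditioned on $\gamma_0=M_{k-1}$. Next draw an independent standard exponential variable $R=R_k$. Finally draw $Y'$ from $\kappa(\gamma_R,\cdot)$, and set
$$M_k=\gamma_R+Y'=M_{k-1}+Y'-\int_0^Rb(\gamma_r)\,dr.\qquad\dots(2.4)$$

Since $M_{k-1}$ has law $\mu$, the path $\gamma$ has law $\Lambda$. Hence $\gamma_R$ has law $\mu$, and $(\gamma_R,Y')$ has the law of $(Z_{k-1},Y_k)$. This proves (2.2).

Let $\mathcal G$ be generated by $\gamma$ and all the earlier stages. The terms in (2.4) have integrable coordinates. The density of $R$ at $r$ and the probability $P(R>r)$ both equal $e^{-r}$, so
$$E(Y'\mid\mathcal G)=\int_0^\infty e^{-r}b(\gamma_r)\,dr=E\Big(\int_0^Rb(\gamma_r)\,dr\ \Big|\ \mathcal G\Big).$$
Thus $E(M_k\mid\mathcal G)=M_{k-1}$.

Jensen's inequality gives $E\|b(\gamma_r)\|^p\le E\|Y_k\|^p$ for each $r$. Conditioning on $R$ and using Minkowski's inequality, we get
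$$E\Big\|\int_0^Rb(\gamma_r)\,dr\Big\|^p\le ER^p\,E\|Y_k\|^p\le p^pE\|Y_k\|^p .$$
This proves (2.3). For the last assertion, $Y'\in K$ and $b(\gamma_r)\in K$ for almost every $r$, so (2.4) applies. □

REMARK 2.2. One step of the proof gives a Cramér–Wold theorem for convex order. If integrable random vectors satisfy $E(\xi\cdot X'\mid\xi\cdot X)=\xi\cdot X$ for all $\xi$, then their laws have a martingale coupling. Convex ordering of all one-dimensional projections does not by itself imply this; see Elton and Hill (1992).

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. A *tree* in sets $K_1,\dots,K_n$ is a sequence of functions $y_k=y_k(\varepsilon_1,\dots,\varepsilon_{k-1})\in K_k$. The next theorem does not use the superposition principle.

**THEOREM 2.2.** *Let $Y_1,\dots,Y_n$ be directionally fair, and let $K_1,\dots,K_n$ be nonempty, closed and norm bounded. With suprema taken over trees in these sets,*
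$$E\|Z_n\|\le2\sup_yE\Big\|\sum_{k=1}^n\varepsilon_ky_k\Big\|+2\sum_{k=1}^nE\,d(Y_k,K_k).\qquad\dots(2.5)$$
*If $Y_k\in K_k$ almost surely for each $k$, then every lower semicontinuous convex $\Phi:\mathbb R^S\to[0,\infty]$ satisfies*
$$E\Phi(Z_n)\le\sup_yE\Phi\Big(2\sum_{k=1}^n\varepsilon_ky_k\Big).\qquad\dots(2.6)$$

PROOF. Let $U$ be a convex Lipschitz function of finitely many coordinates. If $U$ is smooth, then $U(x-2y)\ge U(x)-2\nabla U(x)\cdot y$. Lemma 2.1 therefore gives
$$EU(Z_{k-1})\le EU(Z_{k-1}-2Y_k).$$
Mollification removes the smoothness assumption. Since $Z_k$ is the midpoint of $Z_{k-1}$ and $Z_{k-1}+2Y_k$, it follows that
$$EU(Z_k)\le\tfrac12E\big[U(Z_{k-1}+2Y_k)+U(Z_{k-1}-2Y_k)\big].\qquad\dots(2.7)$$

Suppose first that $\Phi$ is a maximum of finitely many continuous affine functions. Define $U_n=\Phi$ and
$$U_{k-1}(x)=\sup_{y\in K_k}\tfrac12\big[U_k(x+2y)+U_k(x-2y)\big].\qquad\dots(2.8)$$
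These functions are finite and convex. They depend only on the coordinates that enter $\Phi$, and they inherit its Lipschitz bound. By backward induction, $U_0(0)$ is the right side of (2.6).

If $Y_k\in K_k$, then (2.7) gives $EU_k(Z_k)\le EU_{k-1}(Z_{k-1})$. This proves (2.6) for such $\Phi$. Because $\mathbb R^S$ is locally convex and second countable, a general $\Phi$ is an increasing limit of nonnegative functions of this kind. Monotone convergence completes the proof of (2.6).

For (2.5), take $\Phi(x)=\max_{s\in T}|x(s)|$ with $T$ finite. Each $U_k$ is 1-Lipschitz for $\|\cdot\|$, so (2.7) gives
$$EU_k(Z_k)\le EU_{k-1}(Z_{k-1})+2E\,d(Y_k,K_k).$$
Sum over $k$ and let $T$ increase to $S$. □

From now on, $K$ is a nonempty, closed, convex, symmetric subset of $[-1,1]^S$. Its sequential Rademacher complexity is
$$r_n(K)=\frac1n\sup_yE\Big\|\sum_{k=1}^n\varepsilon_ky_k\Big\|,$$
where the trees take values in $K$. If $K$ is the closed absolutely convex hull of a set, trees in that set give the same supremum. This is because the expression maximized in (2.8) is continuous, convex and even in $y$.

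As in Datta and Hannan (1997), we allow general weights and uniformity over a family $\mathcal P_n$ of probability measures. For each $n$, let $a_{k,n}\ge0$ sum to one, and let $(Y_k)$ be directionally fair under every $P\in\mathcal P_n$. The sequence may depend on $n$ and $P$. Call this a *$K$-array* if $\sum_ka_{k,n}^2\to0$ and
$$\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}\sum_ka_{k,n}E\,d(Y_k,LK)=0.\qquad\dots(2.9)$$
For $K=[-1,1]^S$, condition (2.9) is their uniform integrability condition.

**THEOREM 2.3.** *Let $\Delta_n(K)$ be the supremum of $E\|Z_n\|/n$ over directionally fair sequences with values in $K$. Then*
$$r_n(K)\le\Delta_n(K)\le2r_n(K).\qquad\dots(2.10)$$
*Moreover, the uniform law*
$$\lim_{n\to\infty}\sup_{P\in\mathcal P_n}E\Big\|\sum_ka_{k,n}Y_k\Big\|=0\qquad\dots(2.11)$$
*holds for every $K$-array if and only if $r_n(K)\to0$. In that case, $\|Z_n\|/n\to0$ almost surely for every directionally fair sequence with values in $K$.*

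PROOF. The sequences $Y_k=\varepsilon_ky_k$ give the lower bound in (2.10) and the necessity of $r_n(K)\to0$. The upper bound follows from (2.5).

For sufficiency, consider finitely many weights $0<a_k\le1/m$ with sum at most one. Put $k$ in block $j$ if $(j-1)/m<a_1+\dots+a_k\le j/m$. There are $m$ blocks, some possibly empty, and each has weight at most $2/m$. The block sums of $a_kY_k$ are directionally fair. The distance of a block sum from $(2L/m)K$ is at most the sum of $a_kd(Y_k,LK)$ over that block. Hence (2.5) gives
$$E\Big\|\sum_ka_kY_k\Big\|\le4L\,r_m(K)+2\sum_ka_kE\,d(Y_k,LK).$$
This extends to infinite sums, which converge absolutely in $L_1$ whenever the right side is finite. For a $K$-array we have $\max_ka_{k,n}\to0$. Letting $n$, $m$ and $L$ tend to infinity in that order proves (2.11).

Finally, split a tree sum into blocks of length $m$ and a remainder. The norm of each full block lies in $[0,m]$ and has conditional mean at most $mr_m(K)$. Hoeffding's lemma and (2.6) give, for $\theta>0$,
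$$Ee^{\theta\|Z_n\|/2}\le\exp\{\theta(m+nr_m(K))+\theta^2nm/8\}.$$
Consequently, for $t>0$,
$$P\{\|Z_n\|>2(m+nr_m(K)+nt)\}\le e^{-2nt^2/m}.$$
Apply the Borel–Cantelli lemma, and then let $t\to0$ and $m\to\infty$. □

## 3. A Discussion of the Fairness Condition

We now ask what remains true when linear combinations are not assumed to be fair. Write $u$ for the uniform law on $\{-1,1\}^n$ and $\delta_+$ for the point mass at $(1,\dots,1)$.

EXAMPLE 3.1. Let $N\ge2^n$. Denote the unit vectors of $\mathbb R^N$ by $e_i$ and their sum by $\mathbf1$. Choose one of two schemes with equal probabilities:

- Choose $I$ uniformly from $\{1,\dots,N\}$, and put $Y_k=e_I$ for all $k\le n$.
- Choose $\sigma$ from the probability law $u+(u-\delta_+)/N$, and put $Y_k=\sigma_k\mathbf1$.

The path of any one coordinate is identically zero with probability $(1-1/N)/2$. Otherwise it is uniform on $\{-1,1\}^n$. Thus every coordinate is fair, but
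$$E\|Z_n\|/n\ge1/2.\qquad\dots(3.1)$$

This example also justifies the comment on Datta and Hannan (1997, Theorem 2.1) in the introduction. Take $N=4^n$ and equal weights. Regard $Y_k$ as a step function on $N$ equal cells of $[0,1)$, and let $E_{k,s}$ denote conditioning on $Y_1(s),\dots,Y_{k-1}(s)$. The summands are bounded and already centered. Put
$$V_k(s;\rho)=\sup_{|t-s|<\rho}|Y_k(t)-Y_k(s)|.$$
This is at most one. It vanishes unless the first scheme is used and cell $I$ meets the ball around $s$.

If the past at $s$ is empty or zero, then $E_{k,s}V_k\le(2\rho N+2)/(N-1)$. If it consists of ones, then $E_{k,s}V_k\le2^n/N$. For every other past, $E_{k,s}V_k=0$. Their equicontinuity condition
$$\lim_{\rho\to0}\limsup_{n\to\infty}E\sup_s\frac1n\sum_{k=1}^nE_{k,s}V_k(s;\rho)=0$$
therefore holds, while (3.1) contradicts the uniform law.

The next theorem shows that this example is the only obstruction in terms of the range $K$. Define
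$$\Gamma_n(K)=\sup\ E\sup_{s\in T}|Z_n(s)|/n .$$
The first supremum is over all nonempty $T\subset S$ and all $K$-valued sequences whose coordinates in $T$ are fair.

Put $\rho_K(s,t)=\sup_{x\in K}|x(s)-x(t)|$. Call a set $\epsilon$-separated if distinct points are more than $\epsilon$ apart. Let $D(\epsilon)$ be the supremum, over $x\in K$, of the sizes of $\epsilon$-separated subsets of $\{s:|x(s)|\ge\epsilon\}$ for $\rho_K$.

**THEOREM 3.1.** *We have $\Gamma_n(K)\to0$ if and only if $D(\epsilon)<\infty$ for every $\epsilon>0$. In particular, if $K$ contains a nonzero constant function, the condition is that $(S,\rho_K)$ be totally bounded.*

PROOF. Suppose $D(\epsilon)<\infty$. Choose a maximal $\epsilon$-separated subset $T_0$ of $T$. For $s\in T_0$, let $\tau_s$ be the first $k$ with $|Y_k(s)|\ge\epsilon$. Then $\sum_{s\in T_0}P(\tau_s\le n)\le nD(\epsilon)$. Azuma's inequality, applied after $\tau_s$ in the filtration of coordinate $s$, gives
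$$P\Big\{\Big|\sum_{\tau_s<k\le n}Y_k(s)\Big|>n\epsilon\Big\}\le2e^{-n\epsilon^2/2}P(\tau_s\le n).$$
The terms up to time $\tau_s\wedge n$ contribute at most $n\epsilon+1$. Therefore
$$\Gamma_n(K)\le3\epsilon+n^{-1}+2nD(\epsilon)e^{-n\epsilon^2/2},$$
which proves sufficiency.

Conversely, suppose $D(\epsilon)=\infty$. Fix $n$, and put $N=2^n$ and $\eta=\epsilon/(10N)$. There are arbitrarily long finite $\epsilon$-separated lists $s_1,s_2,\dots$, each with some $x_0\in K$ satisfying $|x_0(s_i)|\ge\epsilon$ for all $i$. For $i<j$, choose $x_{ij}\in K$ with $x_{ij}(s_j)-x_{ij}(s_i)>\epsilon$.

Colour each triple $i<j<l$ by the values of $x_0,x_{ij},x_{il},x_{jl}$ at $s_i,s_j,s_l$, grouped into intervals of length $\eta$. Ramsey's theorem gives a monochromatic sublist of length $2N+2$, which we relabel. There are then constants $\alpha_1,\dots,\alpha_5$ with the following property. For $i<j\le2N+1$, the value $x_{ij}(s_l)$ is within $\eta$ of $\alpha_1,\dots,\alpha_5$ in the respective cases
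$$l<i,\qquad l=i,\qquad i<l<j,\qquad l=j,\qquad l>j .$$

Since $\alpha_4-\alpha_2>\epsilon-2\eta$, one of $|\alpha_4-\alpha_3|$ and $|\alpha_2-\alpha_3|$ is at least $2\epsilon/5$. Let $T=\{s_2,s_4,\dots,s_{2N}\}$. For even $j\le 2N$, the two elements of $K$
$$\tfrac12(x_{1,j}-x_{1,j+1})\quad\text{and}\quad\tfrac12(x_{j,2N+1}-x_{j-1,2N+1})$$
are within $\eta$ on $T$ of $\frac12(\alpha_4-\alpha_3)e_{s_j}$ and $\frac12(\alpha_2-\alpha_3)e_{s_j}$, respectively. Also, $x_0$ is within $\eta$ on $T$ of a constant of modulus at least $\epsilon$.

Let $K_T$ be the projection of $K$ on $\mathbb R^T$. Let $C$ be the convex hull of $\pm(\epsilon/5)\mathbf1$ and the vectors $\pm(\epsilon/5)e_s$, $s\in T$. We have shown that
$$C\subset K_T+[-\eta,\eta]^T\subset K_T+\tfrac12C .$$
Comparing support functions gives $\frac12C\subset K_T$. We can therefore realize Example 3.1, multiplied by $\epsilon/10$, on $T$ with summands in $K$. Hence $\Gamma_n(K)\ge\epsilon/20$ for every $n$. □

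Even on a totally bounded space, fairness of the coordinates alone can give a slower rate. Let $(S,\rho)$ be a totally bounded metric space, and let $N(\epsilon)$ be its covering number by closed balls of radius $\epsilon$. Put
$$\beta_n=\min\Big[1,\ \inf_{\epsilon>0}\Big\{\epsilon+\sqrt{n^{-1}\log(2N(\epsilon))}\Big\}\Big].$$

**THEOREM 3.2.** *Over all sequences of 1-Lipschitz random functions $Y_k:S\to[-1,1]$ whose coordinates are all fair,*
$$c\beta_n\le\sup E\|Z_n\|/n\le\sqrt2\,\beta_n,$$
*where $c>0$ is an absolute constant. The lower bound holds even if $Y_1(s),\dots,Y_n(s)$ must be i.i.d. and symmetric for each $s$.*

PROOF. Azuma's exponential moment bound on the points of an $\epsilon$-net gives
$$E\|Z_n\|/n\le\epsilon+\sqrt{2n^{-1}\log(2N(\epsilon))}.$$
This and the trivial bound 1 give the upper bound.

For the lower bound, put $\epsilon=\beta_n/2$ and $\lambda=\epsilon\sqrt n$. If $\lambda$ is bounded by an absolute constant, independent signs that do not depend on $s$ suffice. We may therefore assume that $\lambda$ is large.

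By the definition of $\beta_n$, there are $\epsilon$-separated points $s_1,\dots,s_N$ with $N\ge e^{\lambda^2}/2$. Put
$$\psi_i(s)=\frac\pi2\big(1-2\rho(s,s_i)/\epsilon\big)_+ .$$
At most one $\psi_i$ is nonzero at any $s$. Let $g_1,\dots,g_n,v_1,\dots,v_N$ be independent standard normal variables. Put $G=n^{-1/2}\sum_kg_k$ and
$$G(s)=G+\sum_i1\{G^2+v_i^2\le9\lambda^2\}\big[G(\cos\psi_i(s)-1)+v_i\sin\psi_i(s)\big].$$

Rotating a centered disc, while fixing its complement, preserves the standard normal law on the plane. So each $G(s)$ is standard normal. It is also independent of the residuals $(g_k-G/\sqrt n)_{k\le n}$. It follows that the variables
$$g_k(s)=g_k+(G(s)-G)/\sqrt n,\qquad k\le n,$$
are i.i.d. standard normal for each $s$.

Each term in the sum defining $G(s)$ is $3\pi\sqrt n$-Lipschitz, and at most two terms matter for a given pair of points. Thus $g_k(\cdot)$ is $6\pi$-Lipschitz. Let $h(x)=\max(-1,\min(x,1))$, and take $Y_k(s)=h(g_k(s))/(6\pi)$.

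Each of the following events has probability tending to one as $\lambda\to\infty$, uniformly in $n$ and $S$:
$$|G|\le\lambda/2;\qquad v_i\in[\lambda,2\lambda]\ \text{for some }i;\qquad\frac1n\sum_kh(g_k+\epsilon/2)\ge\epsilon/8 .$$
For the second, use $N\ge e^{\lambda^2}/2$. For the third, the derivative of $Eh(g_1+t)$ is at least $1/2$ on $[0,1/4]$. The average therefore has mean at least $\epsilon/4$ and variance at most $1/n$, and the event fails with probability at most $64/\lambda^2$.

When all three events occur, $G(s_i)=v_i$ and $g_k(s_i)\ge g_k+\epsilon/2$ for every $k$. Hence $\|Z_n\|/n\ge\epsilon/(48\pi)$. □

For a dense subset of $[0,1]$, the rate is $\sqrt{(\log n)/n}$. If $\log N(\epsilon)\asymp\epsilon^{-p}$ with $0<p<2$, it is $n^{-1/(p+2)}$. In both cases directional fairness gives the rate $n^{-1/2}$, by (2.10) and Dudley's entropy bound for tree sums.

It remains to consider combinations with a bounded number of terms.

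**PROPOSITION 3.1.** *For each $m\ge2$, there are $S$ and $K$ with $r_n(K)\to0$ and the following property. For every $n$, some $K$-valued sequence $Y_1,\dots,Y_n$ has $E\|Z_n\|/n\ge1/(2m+2)$, although any $m$ of its coordinates are jointly a martingale difference sequence.*

PROOF. Let $S$ be the disjoint union of the spaces $\mathbb F_q^{m+2}$ over primes $q$. Consider the subsets $A$ of a single such space that are common zero sets of polynomials of degree less than $m$. Let $K$ be the closed absolutely convex hull of their indicators.

A binary tree labelled by these sets is *shattered* if every path's pattern of memberships is realized by some $s$. Along the path with all memberships positive, the successive intersections are nonempty and strictly decreasing. The spaces of polynomials of degree less than $m$ that vanish on them are therefore strictly increasing. This bounds the depth in terms of $m$ alone. Bounded depth of shattered trees implies $r_n(K)\to0$ (Rakhlin, Sridharan and Tewari, 2015).

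Given $n$, take $q\ge2^{m+n}$ and put $p_j=q^{-j}$. Define $c_{m+1}=1$ and
$$c_j=-\frac{p_{m+1}}{p_j}\prod_{i\le m,\ i\ne j}\frac{p_{m+1}-p_i}{p_j-p_i},\qquad j\le m .$$
Then $|c_j|\le2^{m-1}/q\le2^{-n}$ for $j\le m$. By Lagrange interpolation, $\sum_{j=1}^{m+1}c_jQ(p_j)=0$ for every polynomial $Q$ of degree at most $m$ with $Q(0)=0$.

Choose $J$ uniformly from $\{1,\dots,m+1\}$. Given $J$, let $A$ be the common zero set of $J$ independent uniform polynomials of degree less than $m$ on $\mathbb F_q^{m+2}$. Conditionally independently, draw $\sigma$ from the probability law $u+c_J(\delta_+-u)$. Put $Y_k=\sigma_k1_A$.

Given $J=j$, any $m$ distinct points of $\mathbb F_q^{m+2}$ belong to $A$ independently, each with probability $p_j$. The probability of a specified nonzero membership pattern is thus a polynomial $Q(p_j)$ of the above kind. It follows that $\sigma$ is uniform given any such pattern. This proves the joint martingale property.

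When $J=m+1$, all the signs are positive, and $|A|$ has mean $q$ and variance at most $q$. So $A$ is then nonempty with probability at least $1/2$, which gives the lower bound. □

## 4. Applications

4.1. *Limit theorems in Banach spaces.* Let $B$ be a separable Banach space. Let $Y_k$ be Bochner integrable random elements of $B$ such that $(x^*(Y_k))$ is fair for each $x^*\in B^*$. Take $S$ to be a countable norming subset of the dual unit ball. This embeds $B$ isometrically as a Borel subset of $\mathbb R^S$. By (2.2), the process in Theorem 2.1 is a $B$-valued martingale.

We use two standard facts (Pisier, 1975, 2016). First, if the modulus of smoothness of $B$ is at most $at^p$, where $1<p\le2$, then martingales starting at zero satisfy
$$E\|M_n\|^p\le C(a,p)\sum_kE\|M_k-M_{k-1}\|^p .$$
Second, if $B$ has the Radon–Nikodým property, then $L_1$-bounded martingales converge almost surely.

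**COROLLARY 4.1.** *Under the assumptions above, the following hold.*

*(a) If the modulus of smoothness is at most $at^p$, where $1<p\le2$, then $E\|Z_n\|^p\le C'(a,p)\sum_{k\le n}E\|Y_k\|^p$.*

*(b) If this bound on the modulus holds with $p=2$, and $(Y_k)$ is stationary and ergodic with $E\|Y_1\|^2<\infty$, then $Z_n/\sqrt n$ converges in law to a centered Gaussian element with the covariance of $Y_1$.*

*(c) If $B$ has the Radon–Nikodým property and $\sup_nE\|Z_n\|<\infty$, then $Z_n$ converges in probability.*

PROOF. Part (a) follows from (2.2) and (2.3).

For (b), the bound on the modulus passes to quotients. Applying (a) in $B/F$, for a finite-dimensional subspace $F$, gives
$$E\,d(Z_n/\sqrt n,F)^2\le C'E\,d(Y_1,F)^2 .$$
The right side can be made arbitrarily small. Since $Z_n/\sqrt n$ is also bounded in $L_2$, its laws are tight (Ledoux and Talagrand, 1991, Section 2.1). The central limit theorem for stationary, ergodic, square integrable fair sequences (Billingsley, 1961) identifies the limit in every direction.

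For (c), the martingale $M_n$ converges, so the laws of $Z_n$ are tight. The laws of $Z_n-Z_m$ are then tight as well. Each $x^*(Z_n)$ is an $L_1$-bounded martingale and converges. Every weak limit of $Z_n-Z_m$ as $m,n\to\infty$ is therefore the point mass at zero. Thus $(Z_n)$ is Cauchy in probability. □

Theorem 2.1 matches laws one time at a time, and does not match the law of the path. We do not know whether the convergence in (c) is almost sure.

4.2. *Forecast errors.* Let $Q_k$ be a random forecast distribution for an observation $X_k$, and let $F$ be a countable class of measurable $[0,1]$-valued functions. Suppose that, for each $f$ in the convex hull of $F$, the errors $f(X_k)-\int f\,dQ_k$ have mean zero given the earlier errors for that same $f$. One error series may still predict another, and $Q_k$ need not be the conditional law of $X_k$.

Let $K$ be the closed absolutely convex hull of the vectors $(f(x))_{f\in F}$. Then $r_n(K)$ is the sequential Rademacher complexity of $F$, taken with absolute values, and the error vectors lie in $2K$. Remark 2.1 and Theorem 2.2 give
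$$E\sup_{f\in F}\Big|\frac1n\sum_{k=1}^n\Big(f(X_k)-\int f\,dQ_k\Big)\Big|\le4r_n(K).$$

4.3. *Random matrices.* Let $Y_k$ be real symmetric $d\times d$ random matrices with $Y_k^2\preceq A_k^2$ for fixed symmetric $A_k$. Assume that $(\operatorname{tr}WY_k)$ is fair for each positive semidefinite $W$. By Remark 2.1, the sequence is directionally fair.

For symmetric $H$ and $y$, Tropp (2012, Corollary 3.3 and Lemma 4.3) gives $E\operatorname{tr}e^{H+\varepsilon y}\le\operatorname{tr}e^{H+y^2/2}$. Iterate this along a tree, and apply (2.6) with $\Phi(x)=\operatorname{tr}e^{\theta x}$. With $v=\lambda_{\max}(\sum_kA_k^2)$, we get $E\operatorname{tr}e^{\theta Z_n}\le d\,e^{2\theta^2v}$. Hence
$$P\{\lambda_{\max}(Z_n)\ge t\}\le d\,e^{-t^2/(8v)},\qquad t>0 .$$
This is the matrix Azuma inequality of Tropp (2012, Theorem 7.1), with the same constant and without a common filtration.
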